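\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Minimax Exponents for Testing Heteroskedasticity under Covariate-Dependent Higher-Order Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Song (2026) test homoskedasticity while restricting the tails of the regression error only through the unconditional moment $\E|\varepsilon|^{4+\delta}$. We determine how much power is possible under a bound on this moment. We assume a $\beta$-H\"older variance function in dimension $q$, a $\beta$-H\"older design density bounded below on the region of interest, and a mean with smoothness above $q/2$. We find the minimax $L^2$ separation exponent for every $\beta>0$ and $\delta\ge0$. It equals the classical value $2\beta/(4\beta+q)$ for all $\beta$ if and only if $\delta\ge2$, and for no $\beta$ if $\delta<2/5$. At $\delta=0$ it has three regimes, with values $2\beta/(5\beta+q)$, $5\beta/(10\beta+3q)$ and $(2\beta+q)/(4\beta+4q)$. The bounds match up to constants when $\beta<3q/4$ or $\delta\ge2$, and up to an arbitrarily small power of $n$ in general. We also find the exact sup-norm rate. Under their smoothness conditions and with a compactly supported kernel, the Kolmogorov--Smirnov test of Feng and Song has the best sup-norm exponent against errors with bounded fourth moment, among all tests with the same pointwise validity.
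\end{abstract}

\section{Introduction}

Constant conditional variance places no upper bound on conditional kurtosis. A test of homoskedasticity that respects this fact must keep its level when the errors have light tails at most covariate values and very heavy tails at a few unknown ones. This paper measures what that requirement costs in power.

Consider the regression $Y=m(X)+\varepsilon$ with $X\in\mathbb R^q$ and $\E(\varepsilon\mid X)=0$. \citet{FS2026} construct Cram\'er--von Mises and Kolmogorov--Smirnov (KS) tests of the constancy of $v(X)=\E(\varepsilon^2\mid X)$. Their only tail condition is that $\E|\varepsilon|^{4+\delta}<\infty$ for some $\delta>0$, so $\E(\varepsilon^4\mid X)$ may be discontinuous and unbounded. The tests have root-$n$ power in each fixed direction. For uniform power over a $\beta$-H\"older class, the usual benchmark is the $L^2$ separation rate $n^{-2\beta/(4\beta+q)}$, which is reached by smoothing tests \citep{IS2003,HS2001}. One might expect smoothing to bring the same rate to the null hypothesis of Feng and Song. We show that in general no test attains it, and we find the exponent that replaces it.

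The closest earlier study is \citet{KK2025}. For an equispaced design on $[0,1]$, an $\alpha$-H\"older mean and $\beta<1/2$, they obtain the squared separation rate $n^{-4\alpha}+n^{-4\beta/(4\beta+1)}+n^{-2\beta}$. Their standardized errors are identically distributed, and four moments suffice for the classical middle term. \citet{AL2026} allow covariate-dependent error laws in variance estimation, but with uniformly bounded conditional fourth moments. \citet{CMS2022} study signal detection under heteroskedastic Gaussian noise with a known variance profile. Heavy tails are treated by \citet{LCWY2023} for change-point testing and by \citet{BM2025} for heteroskedastic regression estimation. We know of no earlier minimax result for testing homoskedasticity when the kurtosis profile is unknown and only integrable.

We make three contributions, under Assumptions 1--4 below. First, we give lower bounds that involve two obstacles besides the classical one. They apply even to tests that are valid only at each fixed null distribution, which is the guarantee that Feng and Song provide. Second, we construct a test with the matching $L^2$ exponent. Six moments turn out to be necessary and sufficient for the classical exponent to hold at every smoothness. Third, we find the sup-norm rate and show that, in this norm, the exponent of the KS test of Feng and Song cannot be improved without narrowing their null hypothesis.

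The main exponent arises as follows. A variance departure can be carried by errors so large and rare that the evidence for it is an excess of small cells containing two such errors. A null distribution can mask these coincidences with a few \emph{decoy} cells in which large errors are more frequent. However, $\varepsilon^2$ has no negative tail. To keep its variance unchanged, a decoy cell must offset its large errors by making its ordinary errors smaller. This shortfall is observable even when no large error occurs. Our test uses it to screen out decoys, and our lower bound uses decoys just mild enough to escape such screening.

Several ideas are borrowed. Hiding part of a mean in rare large values goes back to \citet{BS1956}. Masking coincidences by heavy cells, and setting heavy cells aside before counting coincidences, come from closeness testing of discrete distributions \citep{Batu2013,CDVV2014}. Combining perturbations along a sparse sequence of sample sizes into one fixed distribution is in the spirit of \citet{RB1990}. To our knowledge, the use of the variance shortfall and the resulting $L^2$ exponents are new.

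Section~\ref{sec:test} defines the problem and the test. Section~\ref{sec:theory} states the results, and Section~\ref{sec:end} lists what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Hypotheses and Test Statistics}\label{sec:test}

\subsection{The Hypotheses}

We observe independent copies of $(Y,X)$ with law $P$. Write $f$ for the density of $X$, $m(x)=\E(Y\mid X=x)$ and $v(x)=\Var(Y\mid X=x)$. Departures from homoskedasticity are measured on $\X=[0,1]^q$ by
\[
D_s(P)=\inf_{\sigma^2\in\mathbb R}\|v-\sigma^2\|_{L^s(\X)},\qquad s\in\{2,\infty\}.
\]
The hypotheses are
\[
H_0:\ v\text{ is constant},\qquad H_1:\ D_s(P)\ge\rho.
\]
The model, specified in Section~\ref{sec:ass}, has four known parameters: the smoothness $\beta$ of $v$, the smoothness $\tau$ of $m$, the number $2p=4+\delta$ of error moments, and a bound $L$. Throughout,
\[
u=\frac1{p-1}\in(0,1],\qquad \kappa=3+2u .
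\]

\subsection{Test Statistics}\label{sec:stat}

We describe the test for a sample of size $8n$, a relabeling that affects only constants. We take $2\le p\le3$. For larger $p$, the test for $p=3$ is used.

The first $n$ observations estimate $m$. Divide them into $\lceil\log^2n\rceil$ groups of a common size $n'$, and divide $\X$ into cubes of side $b\asymp(n')^{-1/(2\tau+q)}$. In each group and cube, fit a polynomial of degree $\lceil\tau\rceil-1$ by least squares. Let $\hat m$ be the pointwise median of the fits, clipped to $[-L,L]$. Each later observation with $X_i\in\X$ receives the mark
\[
Z_i=1+\{Y_i-\hat m(X_i)\}^2,
\]
and the others are ignored. Let $\hat z$ be the average mark among the next $n$ observations, clipped to $[1,L+1]$. From the last $6n$ observations, take three disjoint samples with independent Poisson$(n)$ sizes. If there are too few observations, an event of vanishing probability, do not reject. Sums over the three samples are written $\sum^{(1)}$, $\sum^{(2)}$ and $\sum^{(3)}$.

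We use a boundary-corrected tensor wavelet basis of $L^2(\X)$ with regularity above $\beta$ (\citealp{CDV1993}; \citealp[Section~4.3]{GN2016}). Level $j\ge j_0$ consists of orthonormal functions $h^{-q/2}\psi_c$, where $h=2^{-j}$, and level $j_0$ includes the scaling functions. We need the following standard properties. The $\psi_c$ are uniformly bounded. Each vanishes outside a box $E_c\subset\X$ of volume $O(h^q)$, which meets a bounded number of boxes of the same level. The projections $\Pi_j$ onto the levels below $j$, with $\Pi_j=0$ for $j\le j_0$, are uniformly bounded on $L^\infty(\X)$. Finally, $\|g-\Pi_jg\|_\infty=O(2^{-j\beta})$ uniformly over a $\beta$-H\"older ball.

Choose a finest level $j_1$, a small constant $\zeta>0$ and a large constant $R$. Put $h_1=2^{-j_1}$ and $\varrho=h_1^\beta$. For $j_0\le j\le j_1$, suppressing the index $j$, define
\begin{gather*}
t=h/h_1,\qquad w=t^{-2\beta-\zeta},\qquad N=nh^q,\qquad A=Nh^\beta,\qquad J=wh^{-q},\\
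S=JA^2=nN\varrho^2t^{-\zeta}.
\end{gather*}
The level is designed to detect $J$ coefficients of size $A$, which is the largest order that smoothness permits. The screening and truncation levels are
\[
B=R\max(A,B_0),\qquad H=\max(B,RH_0),
\]
where $B_0=(Nw^{-u})^{1/2}$ and $H_0=(wh^\beta)^{-u}$. For each box, compute
\begin{gather*}
G_c=\sum\nolimits^{(1)}1(X_i\in E_c)\Big(\frac{BZ_i}{B+Z_i}-\hat z\Big),\\
y_c=\sum\nolimits^{(2)}\psi_c(X_i)(Z_i\wedge H-\hat z),\qquad
y_c'=\sum\nolimits^{(3)}\psi_c(X_i)(Z_i-\hat z),
\end{gather*}
and set
\begin{equation}\label{U}
U_j=\sum_c1(G_c\ge-B)\,y_cy_c'.
\end{equation}
A level is \emph{fine} if $J\ge n^\zeta$ and \emph{coarse} otherwise. At coarse levels we omit the indicator in \eqref{U} and take $H=\infty$. The test rejects if $U_j>S/4$ at some level.

The statistic $G_c$ measures the shortfall of the ordinary errors in $E_c$. Only one factor in \eqref{U} is truncated, so the product stays nearly centered under $H_0$ however the tails vary with $X$.

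\section{Asymptotic Theory}\label{sec:theory}

\subsection{Basic Assumptions}\label{sec:ass}

Let $\|g\|_{(\beta)}$ be the H\"older norm on $\mathbb R^q$. It bounds the derivatives of $g$ up to order $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Let $\mathcal P$ be the set of laws satisfying the following conditions.

\begin{description}
\item Assumption 1. $\|v\|_{(\beta)}\le L$, where $\beta>0$.
\item Assumption 2. $\|f\|_{(\beta)}\le L$, and $f\ge1/L$ on $\X$.
\item Assumption 3. $\|m\|_{(\tau)}\le L$, where $\tau>q/2$.
\item Assumption 4. $\E|\varepsilon|^{2p}\le L$, where $2p=4+\delta\ge4$.
\end{description}

Fix a smooth, compactly supported density $f_0$ equal to $1/2$ on $\X$. We take $L$ large enough that $f_0$ meets every condition imposed on $f$. Let $\mathcal P_0$ and $\mathcal P_s(\rho)$ be the subsets of $\mathcal P$ on which $H_0$ and $H_1$ hold. The minimax risk from $n$ observations is
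\[
\mathcal R_{n,s}(\rho)=\inf_\phi\Big\{\sup_{P\in\mathcal P_0}\E_P\phi+\sup_{P\in\mathcal P_s(\rho)}\E_P(1-\phi)\Big\},
\]
where $\phi$ ranges over all tests, possibly randomized.

The first result shows that the preliminary estimators are accurate enough. Holding $\hat m$ and $\hat z$ fixed, define on $\X$
\begin{equation}\label{g}
g(x)=\{\E(Z\mid X=x)-\hat z\}f(x),\quad\text{so that}\quad g=(1+v-\hat z)f+(\hat m-m)^2f.
\end{equation}

\begin{proposition}\label{prelim}
Uniformly over $\mathcal P$, the probability that $\sup_\X|\hat m-m|\le n^{-1/4}$ tends to one. Uniformly over $\mathcal P_0$, so does the probability that $\|g\|_\infty\le n^{-1/2}\log n$.
\end{proposition}

\subsection{Lower Bounds}

Define
\begin{gather*}
\gamma_0=\frac{2\beta}{4\beta+q},\qquad
\gamma_1=\max\Big\{\frac{2\beta}{\kappa\beta+q},\ \frac{5\beta}{2\kappa\beta+3q}\Big\},\qquad
\gamma_2=\frac{2\beta+q}{4\beta+2q+2uq},\\
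\gamma=\min(\gamma_0,\gamma_1,\gamma_2),\qquad \gamma_\infty=\frac{\beta}{2\beta+q+uq}.
\end{gather*}
Here $\gamma_0$ is the classical exponent and $\gamma_1$ comes from decoy cells. The exponents $\gamma_2$ and $\gamma_\infty$ come from a single variance bump placed where the kurtosis is large.

\begin{theorem}\label{lower}
Let $s=2$ and $\rho_n=o(n^{-\gamma})$, or let $s=\infty$ and $\rho_n=o(n^{-\gamma_\infty})$.
\begin{enumerate}
\item[(a)] $\mathcal R_{n,s}(\rho_n)\to1$.
\item[(b)] If $\limsup_n\E_P\phi_n\le\alpha$ for each fixed $P\in\mathcal P_0$, then
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_s(\rho_n)}\E_P\phi_n\le\alpha .
\]
\end{enumerate}
Both statements remain true if $\mathcal P$ is restricted to laws with $f=f_0$, $m=0$, conditionally symmetric errors and $\Var(\varepsilon^2)>0$.
\end{theorem}

\subsection{Attainable Power under $L^2$ Separation}

\begin{theorem}\label{upper}
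Under Assumptions 1--4, suppose that $n^{\min(\gamma_0,\gamma_1)}\rho_n\to\infty$ and that $\rho_n\ge n^{-\gamma_2+\eta}$ for some $\eta>0$ and all large $n$. Then $\mathcal R_{n,2}(\rho_n)\to0$. The test of Section~\ref{sec:stat}, with suitable $j_1$ and $\zeta$, has a limiting risk that can be made arbitrarily small by increasing $R$.
\end{theorem}

Thus $\gamma$ is the minimax $L^2$ exponent in all cases. When $\gamma<\gamma_2$, the second condition in Theorem~\ref{upper} follows from the first, and the minimax rate is exactly $n^{-\gamma}$.

\begin{corollary}\label{phase}
Under Assumptions 1--4, the minimax $L^2$ exponent satisfies the following.
\begin{enumerate}
\item[(a)] If $\delta=0$, then $\gamma<\gamma_0$ for every $\beta$, and
\[
\gamma=\begin{cases}
2\beta/(5\beta+q),&\beta\le q/5,\\
5\beta/(10\beta+3q),&q/5\le\beta\le3q/4,\\
(2\beta+q)/(4\beta+4q),&\beta\ge3q/4.
\end{cases}
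\]
\item[(b)] If $0<\delta<2$, then $\gamma=\gamma_0$ if and only if
\[
\frac{2+\delta}{8\delta}\le\frac\beta q\le\frac{2+\delta}{4-2\delta}.
\]
This range is empty exactly when $\delta<2/5$.
\item[(c)] If $\delta\ge2$, then $\gamma=\gamma_0$ for every $\beta$.
\end{enumerate}
Moreover, $\gamma<\gamma_2$ whenever $\beta<3q/4$ or $\delta\ge2$.
\end{corollary}

\begin{remark}[Bounded Kurtosis]\label{bounded}
If in addition $\E(\varepsilon^4\mid X)\le L$, the rate $n^{-\gamma_0}$ is attainable for every $\beta$; see the end of Section~\ref{pf:upper}. The loss in Corollary~\ref{phase} is therefore caused by the dependence of the higher-order moments on the covariates.
\end{remark}

\begin{remark}[Cumulative Statistics]
The statistics of \citet{FS2026} estimate $T(x)=\E[f^2(X)(\varepsilon^2-\sigma_*^2)1(X\le x)]$, where $\sigma_*^2$ is the $f^2$-weighted mean of $\varepsilon^2$. Take $f=f_0$ and divide $\X$ into cubes of side $h$. On each cube, perturb a constant variance by $h^\beta$ times a product of rescaled univariate bumps with integral zero. Then $D_2\asymp h^\beta$, whereas $\sup_x|T(x)|=O(h^{\beta+q})$, because only the cube containing $x$ contributes. Hence $\sqrt n\,T$ vanishes in the limit once $D_2=o(n^{-\beta/(2\beta+2q)})$. The exponent $\beta/(2\beta+2q)$ is always smaller than $\gamma$. For $q=1$, $\beta=1/2$ and $\delta=0$ it is $1/6$, while $\gamma=5/16$ and $\gamma_0=1/3$.
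\end{remark}

\subsection{Sup-Norm Separation and the KS Test}

\begin{theorem}\label{sup}
Under Assumptions 1--4, if $n^{\gamma_\infty}\rho_n\to\infty$, then $\mathcal R_{n,\infty}(\rho_n)\to0$. The minimax sup-norm rate is therefore $n^{-\gamma_\infty}$.
\end{theorem}

At $\delta=0$ we have $\gamma_\infty=\beta/(2\beta+2q)$. This exponent is familiar from unweighted KS tests of conditional moment inequalities, where variance weighting improves on it if the moment functions are bounded \citep{Arm2015,Arm2018}. In the present problem it cannot be improved.

The KS test of \citet{FS2026} is recalled in Section~\ref{pf:ks}. Their Assumptions 1--4 take $\lambda>q-1$, $\tau>q$, a bounded product kernel $K$ of order $\lceil\lambda\rceil+\lceil\tau\rceil-1$, and a bandwidth $a$ with $na^{2q}\to\infty$ and $na^{2\min(\lambda+1,\tau)}\to0$.

\begin{theorem}\label{ks}
Let $\lambda,\tau,K,a$ be as above, with $K$ compactly supported. Take $p=2$ and $\alpha\in(0,1)$, and add the condition $\|f\|_{(\lambda)}\le L$ to the definition of $\mathcal P$.
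\begin{enumerate}
\item[(a)] If $n^{\beta/(2\beta+2q)}\rho_n\to\infty$, the power of the bootstrap KS test of Feng and Song at nominal level $\alpha$ tends to one uniformly over $\mathcal P_\infty(\rho_n)$.
\item[(b)] Let $\phi_n$ be any tests with asymptotic level $\alpha$ at each fixed null law satisfying the assumptions of Feng and Song. Then, for every $\gamma'>\beta/(2\beta+2q)$,
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_\infty(n^{-\gamma'})}\E_P\phi_n\le\alpha .
\]
\end{enumerate}
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

With fewer than six moments, allowing the tails to depend freely on the covariates can change the minimax exponent for testing homoskedasticity. In $L^2$, the attainable exponent exceeds that of the cumulative process but can fall short of the classical one. In the sup norm with four moments, the cumulative KS test already has the best exponent.

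Some questions remain. When $\gamma=\gamma_2$, our $L^2$ bounds differ by an arbitrarily small power of $n$, and we do not know whether the exact rate contains a logarithmic factor. Our tests use $(p,\beta,\tau,L)$ and are designed to establish rates, not for finite-sample calibration. We have not treated infinite fourth moments or design densities rougher than the variance function.

\appendix
\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line. They do not depend on $n$, $P$, the level, the box or $R$. Dependence on $R$ is shown as $C_R$. All statements are for large $n$.

\subsection{Proof of Theorem~\ref{lower}}

Take $f=f_0$ and $Y=\pm\sqrt Z$ with an independent fair sign. In this subsection only, $Z$ denotes $\varepsilon^2$. Unless stated otherwise, $Z$ equals $0$ or $2$ with equal probability. We construct laws for which $\|v\|_{(\beta)}$ and $\E Z^p$ are bounded. Multiplying $Y$ by a fixed small constant then places them in $\mathcal P$.

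Divide $\X$ into $k=h^{-q}$ cells of side $h$, and put $N=nh^q$ and $\rho=h^\beta$. Let $\varphi$ be smooth and supported in $(0,1)^q$, with $0\le\varphi\le1=\max\varphi$. Let $\varphi_c$ be its rescaled copy on cell $c$. All our variance functions have the form $v=1+\rho\sum_cs_c\varphi_c$ with $s_c\in\{0,\pm1\}$. They have bounded H\"older norm, and
\[
D_2^2\ge c\rho^2h^q\,\#\{s_c\ne0\},\qquad D_\infty\ge\rho/2\ \text{ if some }s_c\ne0 .
\]
In each construction we choose $h$ so that the separation is $c_nn^{-\gamma}$, or $c_nn^{-\gamma_\infty}$ if $s=\infty$. Here $c_n\to0$ slowly enough that $c_n\ge1/\log n$ and the separation is of larger order than $\rho_n$.

For (a), it suffices to find priors on the two hypotheses whose mixtures are at total variation distance $o(1)$. We may use a Poisson$(2n)$ sample size, since it exceeds $n$ with probability tending to one. The cells are then independent, and the covariates have intensity $n$ on $\X$. For a Poisson process with finite intensity $\nu$, we use the identity
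\begin{equation}\label{pgf}
\E\prod_i\{1+r(x_i)\}=\exp\int r\,d\nu .
\end{equation}
It implies that the likelihood ratios $\mathcal L',\mathcal L''$ of intensities $l'\nu$ and $l''\nu$ satisfy
\begin{equation}\label{lr}
\E\,\mathcal L'\mathcal L''=\exp\int(l'-1)(l''-1)\,d\nu .
\end{equation}

\paragraph{The case $\gamma=\gamma_0$.} This is Ingster's argument. Let $Z\in\{0,2\}$ with $\Pp(Z=2\mid x)=v(x)/2$. The $s_c$ are zero under the null and independent fair signs under the alternative. By \eqref{lr}, each cell has $\chi^2$ divergence $\cosh(N\rho^2\|\varphi\|_2^2)-1$. The total divergence vanishes because $kN^2\rho^4=n^2\rho^{4+q/\beta}\to0$.

\paragraph{The case $\gamma=\gamma_2$, and the case $s=\infty$.} In one cell let $Z\in\{0,H\}$, with $H=h^{-uq}$ and $\Pp(Z=H\mid x)=v(x)/H$. Take $v=1$ under the null and $v=1+\rho\varphi_c$ under the alternative. Then $\E Z^p\le2^p+h^qH^{p-1}=2^p+1$. By \eqref{lr},
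\[
\log(1+\chi^2)\le2N\rho^2/H=2nh^{2\beta+q+uq},
\]
which vanishes if $h=o(n^{-1/(2\beta+q+uq)})$. Since $D_2\asymp h^{\beta+q/2}$ and $D_\infty\asymp h^\beta$, both claims follow.

\paragraph{The case $\gamma=\gamma_1<\gamma_0$.} Put
\[
H=\rho^{-u},\qquad d=\tfrac12\min(1,N^{-1/2}),\qquad \pi=\rho/d,\qquad \mu=N\rho\|\varphi\|_1/H,
\]
and
\[
\Omega=nN\rho^\kappa/d=2\max\{n^2\rho^{\kappa+q/\beta},\ n^{5/2}\rho^{\kappa+3q/(2\beta)}\}.
\]
Since $\rho\asymp c_nn^{-\gamma_1}$, we have $\Omega\to0$ and $\Omega\ge(\log n)^{-C}$. Since $\gamma_1<\gamma_0$, we have $nN\rho^4\ge n^c$. Hence $\rho^{2u-1}/d=\Omega/(nN\rho^4)\le n^{-c}$. Using $2u-1\le u\le1$ and $Nd^2\le1$, we obtain
\begin{equation}\label{small}
\pi\le n^{-c},\qquad \mu/\pi\le\rho^u/d\le n^{-c},\qquad k\pi\mu^2=\|\varphi\|_1^2\,\Omega\to0,\qquad k\pi\to\infty .
\end{equation}

Let $Q_{a,b}$ be the law of the data in cell $c$ when $Z\in\{0,2,H\}$ and
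\[
\Pp(Z=H\mid x)=a\varphi_c(x)/H,\qquad \Pp(Z=2\mid x)=\{1-b\varphi_c(x)\}/2 .
\]
The variance function on the cell is $1+(a-b)\varphi_c$. We use four such laws:
\[
Q=Q_{\rho,\rho},\qquad Q_+=Q_{2\rho,\rho},\qquad Q_-=Q_{0,\rho},\qquad Q_*=Q_{d,d}.
\]
In all four, the values $0$ and $2$ have conditional probability at least $1/4$. Under both priors, each cell is independently a decoy $Q_*$ with probability $\pi$. Any other cell follows $Q$ under the null, and follows $Q_+$ or $Q_-$ with equal probability under the alternative.

By \eqref{small}, there are at most $2k\pi$ decoys with probability tending to one. On this event,
\[
\E Z^p\le2^p+H^{p-1}(2\rho+2\pi d)=2^p+4,
\]
and $D_2\asymp\rho$ under the alternative. Conditioning the priors on the event changes the mixtures by $o(1)$. It remains to compare the unconditioned mixtures, which are products over cells.

Let $\Lambda$ count the observations with $Z=H$ in a cell, and let $\mathcal L$ be the density of $(Q_++Q_-)/2$ with respect to $Q$. Bound the null mixture below by $(1-\pi)Q$ on $\{\Lambda\le1\}$ and by $\pi Q_*$ on $\{\Lambda\ge2\}$. The divergence in one cell then satisfies
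\begin{equation}\label{split}
\chi^2\le\E_Q[(\mathcal L-1)^2;\Lambda\le1]+\frac1\pi\E_Q\Big[(\mathcal L-1)^2\frac{dQ}{dQ_*};\Lambda\ge2\Big].
\end{equation}
With $0^0=1$, we have $dQ_\pm/dQ=(1\pm1)^\Lambda F_\pm$, where
\[
F_\pm=\prod_{i:Z_i=0}\{1\mp r(X_i)\},\qquad r(x)=\frac{\rho\varphi_c(x)}{H\,Q(Z=0\mid x)}\le\frac{4\rho}H\le\pi .
\]
Under $Q$, the count $\Lambda$ is Poisson$(\mu)$ and independent of the observations with $Z\ne H$. Against the intensity of the observations with $Z=0$, the function $r$ has integral $\mu$, and $r^2$ has integral $\mu_2\le\pi\mu$. By \eqref{pgf},
\[
\E F_\pm=e^{\mp\mu},\qquad \E F_\pm^2=e^{\mp2\mu+\mu_2},\qquad \E F_+F_-=e^{-\mu_2}.
\]
Since $\mathcal L=(F_++F_-)/2$ when $\Lambda=0$ and $\mathcal L=F_+$ when $\Lambda=1$,
\begin{align*}
\E_Q[(\mathcal L-1)^2\mid\Lambda=0]&=(\cosh\mu_2-1)+(e^{\mu_2}-1)\sinh^2\mu+(\cosh\mu-1)^2,\\
\E_Q[(\mathcal L-1)^2\mid\Lambda=1]&=(1-e^{-\mu})^2+e^{-2\mu}(e^{\mu_2}-1).
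\end{align*}
As $Q(\Lambda=1)\le\mu\le\pi$, the first term of \eqref{split} is at most $C\pi\mu^2$.

For the second term, $|\mathcal L-1|\le2^\Lambda$ on $\{\Lambda\ge2\}$. Also $dQ/dQ_*=e^{\mu/\pi-\mu}\pi^\Lambda\mathcal L_0$, where $\mathcal L_0$ is the likelihood ratio of the observations with $Z\ne H$. The conditional probabilities of $0$ and $2$ differ by at most $d$ between $Q$ and $Q_*$. So \eqref{lr} gives $\E_Q\mathcal L_0=\E_{Q_*}\mathcal L_0^2\le e^{CNd^2}\le C$. This is the step that limits the strength of the decoys. The second term is therefore at most
\[
\frac C\pi\sum_{l\ge2}\frac{(4\pi\mu)^l}{l!}\le C\pi\mu^2 .
\]
The total divergence is at most $\exp(Ck\pi\mu^2)-1$, which vanishes by \eqref{small}. This proves (a).

\paragraph{Proof of (b).} Choose $\rho_n'$ satisfying the hypothesis of the theorem, with $\rho_n'/\rho_n\to\infty$. Let $\Gamma_{0n}$ and $\Gamma_{1n}$ be the priors constructed for $\rho_n'$. All their laws have $f=f_0$ and $m=0$, and all the null laws have the same variance. Choose $n_l\uparrow\infty$ with $2^{-l}\rho'_{n_l}\ge\rho_{n_l}$. Draw $P_l\sim\Gamma_{0n_l}$ independently, and let $P=\sum_{l\ge1}2^{-l}P_l$. Let $P^{(l)}$ be the same mixture with $P_l$ replaced by a draw from $\Gamma_{1n_l}$. Then $P\in\mathcal P_0$ and $P^{(l)}\in\mathcal P_s(\rho_{n_l})$.

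Given the other components, a sample of size $n_l$ from either mixture can be generated by the same randomization from a sample of size $n_l$ from its $l$th component. Averaging over the draws, the total variation bound in (a) therefore gives
\[
\E\big[\E_{P^{(l)}}\phi_{n_l}\big]\le\E\big[\E_P\phi_{n_l}\big]+o(1).
\]
By the reverse Fatou lemma, the limit superior of the right side is at most $\alpha$. All laws used have the properties listed at the end of the theorem. \qed

\subsection{Proof of Proposition~\ref{prelim}}

Fix a group and a cube, use monomials rescaled to that cube, and divide the normal equations by $n'b^q$. The Gram matrix has a mean with eigenvalues in $[c,C]$, and its entries have variance $O(1/(n'b^q))=O(b^{2\tau})$. After the Taylor polynomial of $m$ is subtracted from $Y$, the right side of the equations has mean $O(b^\tau)$. Its variance is $O(b^{2\tau})$ because $v\le L$. By Chebyshev's inequality, the fit is within $Cb^\tau$ of $m$ on the whole cube with probability at least $3/4$.

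By Hoeffding's inequality, this holds for a majority of the groups in every cube, except with probability $b^{-q}e^{-(\log^2n)/8}\to0$. The median then satisfies the same bound. Since $\tau>q/2$, we have $b^\tau=o(n^{-1/4})$.

Under $H_0$ with variance $\sigma^2$, it follows that $\E(Z\mid X)$ is within $n^{-1/2}$ of $1+\sigma^2$ on $\X$. The marks have bounded second moment and $\Pp(X\in\X)\ge1/L$. Hence $\hat z=1+\sigma^2+O_p(n^{-1/2})$ uniformly, and the second claim follows from \eqref{g}. \qed

\subsection{Proof of Theorem~\ref{upper}}\label{pf:upper}

We may assume $p\le3$. Indeed, for $p\ge3$ the hypothesis reduces to $n^{\gamma_0}\rho_n\to\infty$, by the calculation in Section~\ref{pf:phase}. After decreasing $\eta$, we can choose $j_1$ so that
\begin{equation}\label{rho}
\varrho=o(\rho_n),\qquad n^{\min(\gamma_0,\gamma_1)}\varrho\to\infty,\qquad n^{-\gamma_2+\eta}\le\varrho\le n^{-\eta}.
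\end{equation}
Fix $0<\zeta<\min\{q/4,\ \eta q/\beta,\ \eta\beta/(1+\beta)\}$. Since $t\le n^{1/\beta}$ for $h_1\le h\le1$,
\begin{equation}\label{floor}
\varrho^2t^{-\zeta}\ge n^{-2\gamma_2+\eta+\zeta}\ge n^{-1+\eta}.
\end{equation}
The definitions of $B_0$ and $H_0$ give the identities
\begin{equation}\label{ident}
nN^{p-2}=JB_0^{2p-2},\qquad nH_0^{1-p}=JA .
\end{equation}

The noise-to-signal ratio at level $j$ will be
\[
\omega_j=\begin{cases}Nh^{-uq}/S&\text{at coarse levels},\\
\{JB^4+n(B\wedge N)H^{3-p}\}^{1/2}/S&\text{at fine levels}.\end{cases}
\]

\begin{lemma}\label{tuning}
For fixed $R$, $\sum_{j_0\le j\le j_1}\omega_j\to0$.
\end{lemma}

\begin{proof}
There are $O(\log n)$ levels. Treat $h$ as a real variable. Then $J=\varrho^2t^{-\zeta}h^{-2\beta-q}$ is decreasing in $h$, exceeds $n^\zeta$ at $h_1$, and is at most one at $h=1$. Let $h_*$ solve $J=n^\zeta$. Let $h_0=n^{-1/(2\beta+q+uq)}$, so that $n^{-2\gamma_2}=h_0^{2\beta+q}=h_0^{-uq}/n$. By \eqref{floor}, $h_*\ge h_0$. At coarse levels $h>h_*$, and \eqref{floor} gives $\omega_j=h^{-uq}/(n\varrho^2t^{-\zeta})\le n^{-\eta}$.

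Consider a fine level. If $A\ge B_0$, then $A\ge w^{-u}h^{-\beta}\ge H_0$, so $H=B=RA$. By \eqref{ident}, $nA^{4-p}\le JA^4$. Hence $\omega_j^2\le C_R/J\le C_Rn^{-\zeta}$.

If $A<B_0$, use $n(B\wedge N)B^{3-p}\le nN^{p-2}B^{6-2p}\le JB^4$ and \eqref{ident}. They give $\omega_j^2\le C_R\{e_0+\min(e_1,e_2)\}$, where
\begin{align*}
e_0&=B_0^4/(JA^4)=(n^2h^{4\beta+q}w^{1+2u})^{-1},\\
e_1&=B_0H_0^2/(JA^3)=(n^{5/2}h^{\kappa\beta+3q/2}w^{1+5u/2})^{-1},\\
e_2&=NH_0^2/(JA^3)=(n^2h^{\kappa\beta+q}w^{1+2u})^{-1}.
\end{align*}
Each $e_i$ equals its value at $h_1$ times a fixed power of $t$. If the power is negative, the sum of $\sqrt{e_i}$ over dyadic $h\in[h_1,h_*]$ is at most $C\sqrt{e_i(h_1)}$. Otherwise it is at most $C\sqrt{e_i(h_*)}\log n$.

At $h_*$ we have $w\ge h_*^q$, so $A^2/B_0^2\ge nh_*^{2\beta+q+uq}\ge1$. Thus $A\ge\max(B_0,H_0)$ and $e_0(h_*),e_1(h_*)\le n^{-\zeta}$. At $h_1$ we have $w=1$, and \eqref{rho} gives $e_0(h_1)\to0$.

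If $\kappa\beta\ge q$, then $\gamma_1=5\beta/(2\kappa\beta+3q)$, so $e_1(h_1)\to0$ and we are done. If $\kappa\beta<q$, then $\gamma_1=2\beta/(\kappa\beta+q)$, so $e_2(h_1)\to0$. In that case $\beta<q/4$, and the power of $t$ in $e_2$ is $-q+(2u-1)\beta+(1+2u)\zeta<0$.
\end{proof}

From now on we condition on $\hat m$ and $\hat z$, and assume the events in Proposition~\ref{prelim}. We treat the three samples as independent Poisson processes, which changes probabilities by $o(1)$. Since $n^{-1/2}\le\varrho$, \eqref{g} gives
\begin{equation}\label{approx}
\|g-\Pi_ig\|_\infty\le C2^{-i\beta}\qquad\text{for all integers }i\le j_1+1 .
\end{equation}
Fix a level. Let $\nu_c$ be the intensity measure, on $[1,\infty)$, of the marks with $X_i\in E_c$. Put
\begin{gather*}
\theta_c=n\int\psi_cg,\qquad \Theta=\sum_c\theta_c^2,\qquad \mu_c=n\int_{E_c}g,\\
V_c=\int z^2\,d\nu_c,\qquad M_c=\int z^p\,d\nu_c .
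\end{gather*}
Then $\E y_c'=\theta_c$ and $\Var y_c'\le CV_c$. By \eqref{approx}, $|\theta_c|\le CA$. The component of $g$ at this level has squared norm $\Theta/(nN)$.

We have $\sum_cM_c\le Cn$. The marks are positive with bounded conditional mean, so $\int z\,d\nu_c\le CN$. H\"older's inequality and \eqref{ident} give
\begin{equation}\label{holder}
V_c^{p-1}\le CN^{p-2}M_c,\qquad \sum_cV_c^{p-1}\le CnN^{p-2}\le CR^{-2}JB^{2p-2}.
\end{equation}

At a fine level, also put
\[
\pi_c=\Pp(G_c\ge-B),\qquad \Delta_c=\int\frac{z^2}{B+z}\,d\nu_c,\qquad b_c=\int_{z>H}z\,d\nu_c .
\]
Then $\Delta_c\le CN$, $|\E y_c-\theta_c|\le Cb_c$ and $b_c\le\min(2\Delta_c,H^{1-p}M_c)$. By \eqref{ident},
\begin{equation}\label{bias}
\sum_c|\theta_c|b_c\le CAnH^{1-p}\le CS/R .
\end{equation}

\begin{lemma}[Screening]\label{screen}
At a fine level, $\pi_c\Delta_c^a\le C(B+|\mu_c|)^a$ for $0\le a\le2$. If $R$ is large, $|\mu_c|\le B/4$ and $V_c\le B^2/16$, then $\pi_c\ge1/2$.
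\end{lemma}

\begin{proof}
Since $Bz/(B+z)=z-z^2/(B+z)$, we have $\E G_c=\mu_c-\Delta_c$. Also $\Var G_c\le B\Delta_c+CN$ and $N\le B^2/R^2$. Each summand of $G_c$ is at most $B$, and $e^x\le1+x+x^2$ for $x\le1$. Markov's inequality and \eqref{pgf} give
\[
\pi_c\le e^{1/2}\exp\Big\{\frac{\E G_c}{2B}+\frac{\Var G_c}{4B^2}\Big\}\le C\exp\Big\{\frac{2\mu_c-\Delta_c}{4B}\Big\}.
\]
So either $\Delta_c\le4|\mu_c|$ or $\pi_c\le Ce^{-\Delta_c/(8B)}$, which proves the first claim. For the second, $\Delta_c\le V_c/B\le B/16$. Hence $\E G_c\ge-B/2$ and $\Var G_c\le B^2/8$, and Chebyshev's inequality applies.
\end{proof}

Call a box \emph{regular} if its level is coarse or $|\mu_c|\le B/4$. Let $\xi_c$ be the summands of $U_j$, and let $U_j^{\rm reg}$ be their sum over the regular boxes.

\begin{lemma}\label{variance}
At every level, $\Var U_j^{\rm reg}\le C\omega_jS(S+\Theta)$.
\end{lemma}

\begin{proof}
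Summands with disjoint boxes are independent, so it suffices to bound the sum of their variances. By Lemma~\ref{tuning}, we may assume $\omega_j\le1$.

At a coarse level, $\Var\xi_c\le C(V_c^2+\theta_c^2V_c)$. Since $p-1\le2$, \eqref{holder} gives
\[
\Big(\sum_cV_c^2\Big)^{1/2}\le\Big(\sum_cV_c^{p-1}\Big)^u\le CNh^{-uq}=C\omega_jS,
\]
and the claim follows.

At a fine level, put $V_c^H=\int(z\wedge H)^2\,d\nu_c$. The three samples are independent, so
\begin{equation}\label{second}
\E\xi_c^2\le C\pi_c(V_c^H+b_c^2+\theta_c^2)(V_c+\theta_c^2).
\end{equation}
Write $V_c^HV_c$ as a double integral over $(z,z')$, and let $z_1\le z_2$ be these two numbers in order. If $z_2>B$, then
\[
(z\wedge H)^2z'^2\le(z_1\wedge H)^2z_2^2\le(z_1\wedge H)^2(z_1\vee B)^{2-p}z_2^p\le2H^{3-p}\frac{z_1^2}{B+z_1}z_2^p .
\]
The last step uses $B\le H$ if $z_1\le B$, and $(z_1\wedge H)^2\le H^{3-p}z_1^{p-1}$ if $z_1>B$. The region $z_2\le B$ contributes the square of $\int_{z\le B}z^2\,d\nu_c$, and this integral is at most $\min(2B\Delta_c,V_c)$. By \eqref{holder},
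\[
V_c^HV_c\le C\{(B\Delta_c)^{3-p}N^{p-2}+H^{3-p}\Delta_c\}M_c .
\]
Splitting at $H$ gives $V_c\le2H\Delta_c+H^{2-p}M_c$. Together with the two bounds on $b_c$, this gives $b_c^2V_c\le CH^{2-p}\Delta_c^2M_c$.

On a regular box, Lemma~\ref{screen} and $\Delta_c\le CN$ yield
\[
\pi_c\Delta_c^{3-p}\le CB^{3-p},\qquad \pi_c\Delta_c\le C(B\wedge N),\qquad \pi_c\Delta_c^2\le CH(B\wedge N).
\]
Summing over regular boxes and using \eqref{ident},
\[
\sum\pi_c(V_c^H+b_c^2)V_c\le C\{nN^{p-2}B^{6-2p}+n(B\wedge N)H^{3-p}\}\le C\omega_j^2S^2 .
\]
The other terms of \eqref{second} are at most $C\theta_c^2(V_c+B^2)$, since $\pi_cb_c^2\le CB^2$ and $|\theta_c|\le CB$. Now $V_c\le B^2+B^{4-2p}V_c^{p-1}$ and $\theta_c^2\le CA^2$. By \eqref{holder}, these terms sum to at most $CB^2(\Theta+S)$. Finally, $B^2\le\omega_jS$ because $J\ge1$.
\end{proof}

\paragraph{Size.} Under $H_0$, $\|g\|_\infty\le n^{-1/2}\log n$. By \eqref{floor}, $\Theta=o(S)$ and $\mu_c=o(A)$ uniformly over levels and boxes. Thus every box is regular. By \eqref{bias}, $\E U_j\le\Theta+CS/R\le S/8$ when $R$ is large. Chebyshev's inequality and Lemmas~\ref{tuning} and~\ref{variance} bound the rejection probability by $C\sum_j\omega_j\to0$.

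\paragraph{Power.} Let $P\in\mathcal P_2(\rho_n)$. Then $\|g\|_2\ge\rho_n/L-Ln^{-1/2}$, which is of larger order than $\varrho$. If $\Theta<S$ held at every level, \eqref{approx} would give $\|g\|_2^2\le\varrho^2\sum_jt^{-\zeta}+C\varrho^2\le C\varrho^2$. So there is a smallest level $j$ with $\Theta\ge S$, and we work at that level. If it is coarse, $\E U_j=\Theta$, and Lemma~\ref{variance} shows that the test rejects with probability at least $1-C\omega_j$.

Suppose the level is fine. We first bound the effect of the irregular boxes. By the minimality of $j$, for every integer $\ell\ge0$,
\[
nN\|\Pi_{j-\ell}g\|_2^2\le C2^{-\zeta\ell}S .
\]
By \eqref{approx}, $n|\int_{E_c}(g-\Pi_{j-\ell}g)|\le C2^{\ell\beta}A$. For large $R$ we can choose $\ell$ with $2^{\ell\beta}\asymp R$ so that this is at most $B/8$. On an irregular box we then have $|\mu_c|\le2n|\int_{E_c}\Pi_{j-\ell}g|$. By the Cauchy--Schwarz inequality,
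\begin{equation}\label{irr}
\sum_{c\text{ irregular}}\mu_c^2\le CnN\|\Pi_{j-\ell}g\|_2^2\le CR^{-\zeta/\beta}S .
\end{equation}
Each of $y_c$ and $y_c'$ has a mean of absolute value at most $C(A+\Delta_c)$. The contribution of the marks $Z_i\le B$ has variance at most $CB\Delta_c$. The centered contribution of the other marks has $L^1$ norm at most $C\int_{z>B}z\,d\nu_c\le C\Delta_c$. Hence $\E|\xi_c|\le C\pi_c(B+\Delta_c)^2$, which on an irregular box is at most $C\mu_c^2$ by Lemma~\ref{screen}. By \eqref{irr} and Markov's inequality,
\[
\Pp(|U_j-U_j^{\rm reg}|\ge S/16)\le CR^{-\zeta/\beta}.
\]

Next we bound $\E U_j^{\rm reg}$ from below. Irregular boxes have $\theta_c^2\le CA^2\le C\mu_c^2$, so they contribute at most $CR^{-\zeta/\beta}S$ to $\Theta$. By \eqref{holder}, at most $CJ/R^2$ boxes have $V_c>B^2/16$, and they contribute at most $CS/R^2$. All other boxes have $\pi_c\ge1/2$. Together with \eqref{bias}, this gives, for large $R$,
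\[
\E U_j^{\rm reg}\ge\Theta/2-C(R^{-1}+R^{-\zeta/\beta})S\ge3\Theta/8 .
\]
By Lemma~\ref{variance}, $\Pp(U_j^{\rm reg}\le5\Theta/16)\le C\omega_j$. Therefore $U_j>S/4$ except with probability $CR^{-\zeta/\beta}+o(1)$, uniformly over $\mathcal P_2(\rho_n)$. Since $R$ is arbitrary, the theorem follows. \qed

\medskip
For Remark~\ref{bounded}, treat every level as coarse, and choose $\varrho=o(\rho_n)$ with $n^{\gamma_0}\varrho\to\infty$. Take $\zeta<q/2$ small enough that $\varrho^2t^{-\zeta}\ge n^{-1+c}$. Now $V_c\le CN$, so Lemma~\ref{variance} holds with $\omega_j=Nh^{-q/2}/S$. These numbers sum to at most $C/(nh_1^{2\beta+q/2})\to0$, and the size and power arguments for coarse levels apply unchanged.

\subsection{Proof of Corollary~\ref{phase}}\label{pf:phase}

With $x=q/\beta$ and $u=2/(2+\delta)$,
\[
\frac1{\gamma_0}=2+\frac x2,\qquad
\frac1{\gamma_1}=\min\Big\{\frac{\kappa+x}2,\frac{2\kappa+3x}5\Big\},\qquad
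\frac1{\gamma_2}=2+\frac{2ux}{2+x}.
\]
Hence $\gamma_1\ge\gamma_0$ if and only if $u\le1/2$ or $x\le8(1-u)$. Also $\gamma_2-\gamma_0$ has the sign of $x-(4u-2)$. The interval $[4u-2,\,8(1-u)]$ is empty exactly when $u>5/6$. This proves (b), (c), the inequality in (a), and $\gamma<\gamma_2$ for $\delta\ge2$.

If $x\ge\kappa$, the first term attains the minimum in $1/\gamma_1$, and $1/\gamma_1\ge\kappa>1/\gamma_2$. If $x\le\kappa$, the second term does, and
\[
\frac1{\gamma_1}-\frac1{\gamma_2}=\frac{(3x-4)(x+2-2u)}{5(2+x)}.
\]
So $\gamma_1<\gamma_2$ exactly when $\beta<3q/4$. The remaining claims follow. \qed

\subsection{Proofs of Theorems~\ref{sup} and~\ref{ks}}\label{pf:ks}

Let $r=D_\infty(P)>0$, and let $v_0$ be the midpoint of the range of $v$ on $\X$. There are cubes $E_+,E_-\subset\X$ of side $cr^{1/\beta}$ with
\begin{equation}\label{cubes}
\pm(v-v_0)\ge r/2\quad\text{on }E_\pm .
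\end{equation}
For $\beta\le1$ this is immediate. For $\beta>1$, consider a subcube of side $(r/L)^{1/\beta}$. The Taylor polynomial of $v-v_0$ at any of its points is bounded by $Cr$ on it. Equivalence of norms on polynomials gives $|\nabla v|\le Cr^{1-1/\beta}$ on $\X$, and \eqref{cubes} follows. In particular, every constant is at distance at least $r/2$ from $v$, with a fixed sign, on one of the two cubes.

\begin{proof}[Proof of Theorem~\ref{sup}]
Here $p\ge2$ is arbitrary. Construct $\hat m$ and $\hat z$ as before, condition on them, and take $n$ further observations. Divide $\X$ into cubes $E_c$ of side $h\asymp n^{-1/(2\beta+q+uq)}$, and put $N=nh^q$ and $A=Nh^\beta$. Reject if
\[
\max_c\Big|\sum_i(Z_i-\hat z)1(X_i\in E_c)\Big|>2RA .
\]
Under $H_0$, each sum has mean $o(A)$ by Proposition~\ref{prelim}. Under $\mathcal P_\infty(\rho_n)$, \eqref{cubes} shows that some sum has a mean of absolute value at least $cN\rho_n$, which is of larger order than $A$.

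For independent centered $\xi_i$, the Fuk--Nagaev inequality \citep{Nag1979} states that
\[
\Pp\Big(\Big|\sum\xi_i\Big|>x\Big)\le Cx^{-p}\sum\E|\xi_i|^p+2\exp\Big(-cx^2\Big/\sum\E\xi_i^2\Big).
\]
Apply it with $x=RA$, and bound the exponential by $C(V_c/x^2)^{p-1}$. As in \eqref{holder}, $\sum_cV_c^{p-1}\le CnN^{p-2}$. The probability that some sum deviates from its mean by more than $RA$ is therefore at most
\[
CR^{-2}\{nA^{-p}+nN^{p-2}A^{2-2p}\}.
\]
By the choice of $h$, $A^{2p-2}\asymp nN^{p-2}$. Since $A\le N$, it follows that $A^p\ge cn$. The risk is thus at most $CR^{-2}+o(1)$, and $R$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ks}]
For (b), choose $p>2$ so close to $2$ that $\gamma_\infty<\gamma'$, and apply the restricted form of Theorem~\ref{lower}(b). Its null laws satisfy the assumptions of Feng and Song, and its alternatives satisfy $\E\varepsilon^4\le L$.

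For (a), write $K_a=a^{-q}K(\cdot/a)$. For $l=0,1$, let $\Xi_{li}$ be the average, over distinct $j,k\ne i$, of
\begin{equation}\label{kernel}
K_a(X_i-X_j)K_a(X_i-X_k)\{(Y_i-Y_j)(Y_i-Y_k)\}^l ,
\end{equation}
and let $I_l(E)=n^{-1}\sum_i\Xi_{li}1(X_i\in E)$. Put
\[
\hat\sigma^2=\frac{I_1(\mathbb R^q)}{I_0(\mathbb R^q)},\qquad
\hat r(x)=\frac{I_0((-\infty,x])}{I_0(\mathbb R^q)},\qquad
\Xi_i=\Xi_{1i}-\hat\sigma^2\Xi_{0i}.
\]
The statistic of Feng and Song is $\widehat{KS}_n=\sup_x|n^{-1/2}\sum_i\Xi_i1(X_i\le x)|$. Its critical value is the conditional $(1-\alpha)$-quantile of
\[
\sup_x\Big|n^{-1/2}\sum_ie_i\Xi_i\{1(X_i\le x)-\hat r(x)\}\Big|,
\]
where the $e_i$ are independent multipliers with mean zero and variance one.

The absolute value of \eqref{kernel} is at most
\[
|K_a(X_i-X_j)K_a(X_i-X_k)|(1+|Y_i|)^2(1+|Y_j|)(1+|Y_k|).
\]
The quantities $f$, $\E(Y^2\mid X)$ and $\E Y^4$ are bounded. Hence the conditional expectation of this bound, given any $\ell\in\{1,2,3\}$ of the three observations, has second moment at most $Ca^{-(\ell-1)q}$. Since $na^q\to\infty$, grouping pairs of terms by their common indices gives
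\begin{equation}\label{hoeff}
\Var I_l(E)\le C/n\ \text{ for every Borel set }E,\qquad \E\Xi_{li}^2\le C .
\end{equation}
Let $f_a=K_a*f$ and $b_a(x)=\int K_a(x-y)\{m(x)-m(y)\}f(y)\,dy$. Then
\[
\E I_0(E)=\int_Ef_a^2f,\qquad \E I_1(E)=\int_E(f_a^2v+b_a^2)f .
\]
We have $f_a\to f$ uniformly. Taylor expansion of $m$ and $f$, together with the order of the kernel, gives $\|b_a\|_\infty\le Ca^{\min(\lambda+1,\tau)}=o(n^{-1/2})$. By \eqref{hoeff}, the quantities $\hat\sigma^2$, $\sup_x|\hat r(x)|$ and $n^{-1}\sum_i\Xi_i^2$ are $O_p(1)$ uniformly over $\mathcal P$.

For independent centered $\xi_i$ and fixed $x_i\in\mathbb R^q$, the maximal inequality of \citet{Wic1969} gives
\[
\E\sup_x\Big|\sum_i\xi_i1(x_i\le x)\Big|^2\le4^q\sum_i\E\xi_i^2 .
\]
Applied conditionally to $\xi_i=e_i\Xi_i$, it shows that the critical value is $O_p(1)$ uniformly.

Take the cubes in \eqref{cubes} to be half-open. The indicator of each is a signed sum of $2^q$ orthant indicators. By \eqref{cubes} and \eqref{hoeff}, uniformly over $\mathcal P_\infty(\rho_n)$,
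\[
2^q\,\widehat{KS}_n\ge\sqrt n\max_\pm|I_1(E_\pm)-\hat\sigma^2I_0(E_\pm)|\ge c\sqrt n\,\rho_n^{1+q/\beta}-O_p(1).
\]
The right side diverges, which proves (a).
\end{proof}

\end{document}
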